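\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCF}{\ensuremath{\mathcal{ALCF}}}
\newcommand{\ALCIF}{\ensuremath{\mathcal{ALCIF}}}
\newcommand{\SHI}{\ensuremath{\mathcal{SHI}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\spl}{\mathrm{sp}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\nn}{{\sim}}
\newcommand{\sub}{\sqsubseteq}

\title{Optimal Absorptions for ABox Refutation:\\
Existence in \SHI, Failure with Functional Roles}
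\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Absorption rewrites a terminology so that a tableau algorithm has fewer
choices to explore. Horrocks and Tobies asked what it should mean for an
absorption to be optimal, and whether an optimal one can be computed. We
compare absorptions by the number of branches in a smallest tableau
refutation, without caching or learning, of each inconsistent ABox made of
literals and role assertions over the vocabulary of the terminology. For this
criterion, every \SHI{} terminology has a computable absorption that is at
least as good as every other absorption on every such ABox. It has at most
doubly exponential size and uses auxiliary concept names, inverse roles and
binary triggers. For a fixed terminology, a factor linear in the number $n$ of
individuals is all that is lost by requiring either an absorption in the
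original sense or one computable in polynomial time. The optimal worst-case
number of branches is one, at most linear, or exponential in $n$, and it is
decidable which case applies. With functional roles an optimum need not exist.
We give an \ALCF{} terminology with two axioms such that each of its
absorptions needs $2^{\Omega(n/\log n)}$ branches on some family of ABoxes,
although $O(n)$ branches suffice once a single tautology is added.
\end{abstract}

\section{MOTIVATION}

A Description Logic (DL) reasoner typically answers many questions with
respect to one terminology, or TBox. If a tableau algorithm treats the axioms
naively, each of them contributes a disjunction to each node, and the search
soon becomes unmanageable. Reasoners therefore rewrite the TBox beforehand, so
that most axioms are applied only at nodes whose label contains a suitable
trigger. This rewriting is called \emph{absorption}, and it was essential to
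the success of the FaCT system~\cite{Hor98}.

Horrocks and Tobies~\cite{HT00} defined what it means for an absorption to be
correct and proved several classes of absorptions correct. They also observed
that two correct absorptions of one TBox can differ in performance by orders
of magnitude, even when both absorb every axiom. Their paper ends with two
problems: to find a criterion of optimality, and to find an algorithm that
computes optimal absorptions.

Since then the technique has been widened considerably. Role
absorption~\cite{TH04} uses edges as triggers, and binary
absorption~\cite{HW06} uses pairs of concept names and introduces auxiliary
names. Later methods absorb parts of axioms~\cite{SGL14} and assertions about
individuals~\cite{WHTW12}, and the hypertableau calculus~\cite{MSH09} avoids
all choices on Horn knowledge bases. Each of these methods removes some source
of non-determinism. As far as we know, none has been shown to be as good as
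every alternative on arbitrary TBoxes. Zuo and Haarslev~\cite{ZH06} record the
design of optimal absorption algorithms as an open problem.

In this paper we measure an absorption by the proofs that it permits. We fix
the TBox, let the input range over the ABoxes in its vocabulary, and count the
branches of a smallest closed tableau. An absorption is \emph{optimal} if no
other absorption does better on any input. The competitors may use auxiliary
names, inverse roles, triggers of any length and redundant axioms, so there
are infinitely many of them.

We show that every \SHI{} TBox nevertheless has an optimal absorption, and
that it can be computed. Absorptions in the narrower sense of~\cite{HT00} come
within a factor linear in the size of the input. We then classify \SHI{}
TBoxes by whether their best absorption needs no branching, at most linearly
many branches, or exponentially many. Finally, we show that optimality is lost
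with functional roles, which FaCT already supported. For one fixed \ALCF{}
TBox, \emph{every} absorption admits an almost exponential speed-up. The
speed-up comes from adding a tautology, so it also occurs within the original
class of correct absorptions.

Our proofs build on several known ideas. The translation of ABox consistency
into a constraint satisfaction problem (CSP) over a graph of types is due to
Lutz and Wolter~\cite{LW17} and Bienvenu et al.~\cite{BCLW14}. The
deterministic part of our optimal absorption is the canonical arc consistency
program of Feder and Vardi~\cite{FV98}, whose optimality among deterministic
programs of its kind is classical. Our classification uses results of
Kozik~\cite{Koz16} and Atserias and Ochremiak~\cite{AO19} on CSPs of bounded
width. The speed-up theorem uses the pebbling argument of Ben-Sasson,
Impagliazzo and Wigderson~\cite{BIW04} with the familiar substitution of
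parities for variables (see~\cite{Urq11}). Their lower bound concerns a given
encoding of a formula. Here the absorption chooses the encoding, and the main
new step is to show that on suitably stretched inputs no choice helps.

\section{PRELIMINARIES}

Concepts are those of \ALC{} with inverse roles. They are always written in
negation normal form, and $\nn C$ denotes the negation normal form of
$\neg C$. A \emph{literal} is a concept name or its negation.

Each TBox $\cT$ comes with a fixed \emph{role box}, which all interpretations
must satisfy. We consider two kinds. In \SHI{} the role box consists of role
inclusions and transitivity statements; $\sub^*$ is the reflexive and
transitive closure of the inclusions and their inverses. In \ALCIF{} it only
declares some role names to be functional, and we speak of \ALCF{} if $\cT$
has no inverse roles. We write $\Sigma$ for the set of names in $\cT$ and its
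role box, and $C_\cT$ for the usual concept with
$\cT\equiv\{\top\sub C_\cT\}$. We assume that $\cT$ is satisfiable; otherwise
$\top\sub\bot$ refutes everything at once.

\begin{definition}[Graph, Input]
A \emph{graph} has edges labelled with role names, and each node $x$ is
labelled with a set $\Lab(x)$ of concepts. An $R$-edge from $x$ to $y$ also
counts as an $R^-$-edge from $y$ to $x$. We write $|G|$ for the number of
nodes of $G$. A graph is \emph{legal} if no node has two outgoing edges with
the same functional role. A \emph{homomorphism} $h:G\to G'$ preserves edges
and satisfies $\Lab(x)\subseteq\Lab(h(x))$.

A graph is \emph{consistent} with a TBox if its nodes can be mapped into a
model so that all edges and labels hold. An \emph{input} is a finite,
non-empty, legal graph over $\Sigma$ whose labels contain only literals.
Unless we say otherwise, consistency is with respect to $\cT$.
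\end{definition}

Inputs are thus ABoxes. Any finite set of complex query concepts can be
accommodated by giving them names in $\cT$.

For a set $\Gamma$ of concepts and a role $R$, possibly inverse, the following
set collects what $\Gamma$ demands at the other end of an $R$-edge:
\begin{align*}
\Gamma/R={}&\{C\mid \forall R'.C\in\Gamma,\ R\sub^* R'\}\\
 &\cup\{\forall R''.C\mid \forall R'.C\in\Gamma,\ R\sub^* R''\sub^* R',\
   R''\text{ transitive}\}\\
 &\cup\{C\mid \exists R.C\in\Gamma,\ R\text{ functional}\}.
\end{align*}

\begin{definition}[Rule Set, Tableau]
A \emph{rule set} $P$ is a finite set of axioms
$L_1\sqcap\dots\sqcap L_k\sub D$, where the \emph{triggers} $L_i$ are
literals. For $k=0$ the left-hand side is $\top$. Names outside $\Sigma$ are
allowed. A \emph{$P$-tableau} for a finite legal graph $G$ is a tree of graphs
with root $G$, built by the following steps.
\begin{itemize}
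\item[(U)] If $L_1\sqcap\dots\sqcap L_k\sub D$ is in $P$ and all $L_i$ are in
  $\Lab(x)$, add $D$ to $\Lab(x)$.
\item[($\sqcap$)] If $C_1\sqcap C_2\in\Lab(x)$, add $C_1$ and $C_2$ to
  $\Lab(x)$.
\item[($\forall$)] If there is an $R$-edge from $x$ to $y$, add $\Lab(x)/R$ to
  $\Lab(y)$.
\item[($\exists$)] If $\exists R.C\in\Lab(x)$, add an $R$-edge from $x$ to a
  new node labelled $\{C\}$, unless $R$ is functional and $x$ already has an
  outgoing $R$-edge.
\item[($\sqcup$)] If $C_1\sqcup C_2\in\Lab(x)$, create two branches, adding
  $C_i$ to $\Lab(x)$ in the $i$-th.
\end{itemize}
A \emph{clash} is a label containing $\bot$ or two complementary literals. A
\emph{refutation} is a finite tableau with a clash in every leaf. We write
$\br_P(G)$ for the least number of branches of a $P$-refutation of $G$, and
put $\br_P(G)=\infty$ if there is none.
\end{definition}

Step (U) is lazy unfolding. Semantic branching on a fixed concept $C$ is
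expressed by the rule $\top\sub C\sqcup\nn C$. We omit blocking, which only
withholds steps and so cannot make a refutation smaller.

\begin{definition}[Saturated Graph]
A graph, possibly infinite or illegal, is \emph{$P$-saturated} if it has no
clash, it is closed under (U), ($\sqcap$) and ($\forall$), every label that
contains a disjunction contains one of the disjuncts, and every node labelled
with $\exists R.C$ has an $R$-edge to a node labelled with $C$.
\end{definition}

We will use the standard properties of tableaux in the following form.

\begin{lemma}\label{lem:basic}
Let $P$ be a rule set and let $G,G'$ be finite legal graphs.
\begin{enumerate}
\item A model of $P$ becomes a $P$-saturated graph when each element is
  labelled with all the concepts that it satisfies.
\item Let $W$ be legal and $P$-saturated. Interpret the roles by closing the
  edges of $W$ under the role box, and the concept names in any way that
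  agrees with the literals in the labels. Then every node satisfies its label.
\item Let $h$ be a homomorphism from $G$ to a $P$-saturated graph. Every
  $P$-tableau for $G$ has a branch along which $h$ can be extended, so $G$ has
  no refutation. Conversely, if $G$ has no refutation, then it is contained in
  a legal $P$-saturated graph.
\item If $G\to G'$, then $\br_P(G')\le\br_P(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is immediate. Part 2 is the usual induction on concepts~\cite{HST99}.
For $\forall R'.C$, a pair in $R'$ is either an $R$-edge with $R\sub^*R'$, or
is joined by a path whose roles all lie below one transitive $R''\sub^*R'$. In
the second case $\forall R''.C$ is passed along the path.

For Part 3, choose each disjunct, and the image of each new node, as the
saturated graph prescribes. Conversely, apply the steps fairly and stop each
branch at its first clash. If the result is not a refutation, then by
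K\"onig's lemma some branch has no clash, and its union is legal and
saturated.

For Part 4, repeat each step at the image of the node concerned. If an
($\exists$)-step is forbidden there, map the new node to the existing
neighbour and use ($\forall$) instead.
\end{proof}

\section{COMPARING ABSORPTIONS}

An optimality result is stronger if it allows more competitors, so we ask
little of an absorption beyond giving the right answers.

\begin{definition}[Absorption, Optimality]\label{def:abs}
A rule set $P$ is an \emph{absorption} of $\cT$ if
\begin{itemize}
\item[(A1)] every input consistent with $\cT$ is consistent with $P$, read as
  a TBox, and
\item[(A2)] every input inconsistent with $\cT$ has a $P$-refutation.
\end{itemize}
It is \emph{optimal} if $\br_P(\cA)\le\br_Q(\cA)$ for every absorption $Q$ of
$\cT$ and every inconsistent input $\cA$.
\end{definition}

In~\cite{HT00}, a correct absorption is a pair $(\cT_u,\cT_g)$ with
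$\cT_u\cup\cT_g\equiv\cT$, where each axiom of $\cT_u$ has a single trigger,
such that every unfolded witness can be completed to a model of $\cT$. We
regard it as a rule set by writing the axioms of $\cT_g$ in the form
$\top\sub D$, and call such a rule set a \emph{strict} absorption. It
satisfies (A1) by equivalence. It satisfies (A2) because, by Parts 2 and 3 of
Lemma~\ref{lem:basic}, an input without a refutation is contained in an
unfolded witness. Our format also covers binary absorption, and it expresses a
role absorption $\exists R.\top\sub D$ as $\top\sub\forall R^-.D$.

If $C$ is valid, then adding the tautology $\top\sub C$ to an absorption gives
an absorption. It also preserves strictness~\cite[Lemma~3.5]{HT00}.

Some restriction on the inputs is needed for optimality to say anything about
$\cT$. Suppose that arbitrary concepts were allowed. Given an absorption $P$,
take new names $R,B_1,B_2$ and put
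\[
C_0=\bot,\qquad
C_{i+1}=(\exists R.B_1\sqcup\exists R.B_2)\sqcap\forall R.C_i .
\]
In a refutation of $C_m$, resolve the disjunctions of $P$ according to a fixed
model of $P$, and fix one of the two displayed disjuncts for each depth. The
resulting branch can close only at depth $m$, so there are at least $2^m$
branches. With the tautology $\top\sub\exists R.\top\sqcup\forall R.\bot$,
$2m+1$ branches suffice. Thus no satisfiable TBox would have an optimal
absorption, for a reason that concerns only the query.

Our main tool translates the refutations of an arbitrary absorption into
searches over a finite graph.

\begin{definition}[Label Graph]
Let $\cl(P)$ be the least set that contains the $\Sigma$-literals and the
triggers and right-hand sides of $P$, and is closed under subconcepts and the
operations $\Gamma\mapsto\Gamma/R$. The nodes of the \emph{label graph} $M_P$
are the sets $\Lab(x)\cap\cl(P)$, where $x$ ranges over the nodes of all
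$P$-saturated graphs. Each such set is its own label. For each role name $R$
in $\Sigma$ or $P$, there is an $R$-edge between two sets if they arise from
the ends of an $R$-edge in some $P$-saturated graph.
\end{definition}

\begin{lemma}\label{lem:label}
$M_P$ is finite and $P$-saturated. If $P$ is an absorption of $\cT$, then an
input $\cA$ is consistent iff $\cA\to M_P$.
\end{lemma}

\begin{proof}
The set $\cl(P)$ is finite. Each condition of saturation concerns one node,
one edge, or the existence of one neighbour, and is inherited by $M_P$. A
consistent input maps to a saturated graph by (A1) and
Lemma~\ref{lem:basic}(1), and hence to $M_P$. If $\cA\to M_P$, then $\cA$ has
no refutation by Lemma~\ref{lem:basic}(3), so it is consistent by (A2).
\end{proof}

\begin{definition}[Splitting Tree]
Let $\cA$ be an input and $M$ a finite graph. A \emph{list assignment}
$\Lambda$ gives each node $a$ of $\cA$ a set $\Lambda(a)$ of nodes of $M$. It
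is \emph{stable} if
\begin{itemize}
\item no list is empty,
\item $\Lab(a)\subseteq\Lab(t)$ for all $t\in\Lambda(a)$, and
\item for each $R$-edge from $a$ to $b$, with $R$ possibly inverse, every
  $t\in\Lambda(a)$ has an $R$-edge to a member of $\Lambda(b)$.
\end{itemize}
It is \emph{dead} if no stable assignment is pointwise contained in it.

A \emph{splitting tree} is a finite binary tree of list assignments. At the
root every list contains all nodes of $M$. The children of an inner vertex
arise by partitioning one list into two parts, and every leaf is dead. We
write $\spl(\cA,M)$ for the least number of leaves of a splitting tree.
\end{definition}

Stability is arc consistency. A union of stable assignments is stable, so an
assignment $\Lambda$ that is not dead contains a greatest stable assignment
$\Lambda^*$. Repeatedly deleting values that violate the last two conditions
either computes $\Lambda^*$ or empties a list. A stable assignment of
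singletons is a homomorphism. Hence $\spl(\cA,M)\le|M|^{|\cA|}$ whenever
$\cA\not\to M$.

\begin{lemma}\label{lem:sim}
For every absorption $P$ and every inconsistent input $\cA$,
\[
\spl(\cA,M_P)\le\br_P(\cA).
\]
\end{lemma}

\begin{proof}
We traverse a refutation from its root and build a splitting tree, stopping as
soon as the current assignment $\Lambda$ is dead. Each tableau node $x$
belongs to a tree generated from one input node $a$. While $\Lambda$ is not
dead, we maintain functions $\phi_x:\Lambda^*(a)\to M_P$, with $\phi_a$ the
identity, such that for all $t\in\Lambda^*(a)$:
\begin{itemize}
\item[(i)] $\Lab(x)\subseteq\phi_x(t)$;
\item[(ii)] if $y$ was generated from $x$ by an $R$-edge, then $M_P$ has an
  $R$-edge from $\phi_x(t)$ to $\phi_y(t)$.
\end{itemize}
These conditions hold initially, and they persist when lists shrink.

Since $M_P$ is saturated, (U) and ($\sqcap$) preserve (i). By (ii), so does
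($\forall$) along a generated edge, in either direction. Consider ($\forall$)
along an $R$-edge of the input from $a$ to $b$. By stability, each
$t'\in\Lambda^*(b)$ receives an $R$-edge from some $t\in\Lambda^*(a)$, and
then $\Lab(a)/R\subseteq t/R\subseteq t'$. If ($\exists$) generates $y$ for
$\exists R.C\in\Lab(x)$, let $\phi_y(t)$ be an $R$-neighbour of $\phi_x(t)$
that contains $C$.

If the tableau branches on $C_1\sqcup C_2\in\Lab(x)$, we split $\Lambda(a)$
into $\{t\in\Lambda^*(a)\mid C_1\in\phi_x(t)\}$ and the rest. Every
$t\in\Lambda^*(a)$ in the second part has $C_2\in\phi_x(t)$, so (i) holds in
both branches.

By (i), there is no clash while $\Lambda$ is not dead. The construction
therefore stops on every branch, and it yields at most $\br_P(\cA)$ leaves
when the refutation is a smallest one.
\end{proof}

\section{OPTIMAL ABSORPTIONS FOR \SHI}\label{sec:shi}

In this section and the next, $\cT$ is a \SHI{} TBox, so every graph is legal.
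We use the graph of types familiar from~\cite{LW17,BCLW14}.

\begin{definition}[Type Graph]
Let $\cl(\cT)$ be the least set that contains $C_\cT$ and the
$\Sigma$-literals, and is closed under subconcepts, $\nn$ and the operations
$\Gamma\mapsto\Gamma/R$. The \emph{type} of an element of an interpretation is
the set of concepts in $\cl(\cT)$ that it satisfies. The nodes of the
\emph{type graph} $H$ are the types realised in models of $\cT$, each labelled
with itself. For $R\in\Sigma$, two types are joined by an $R$-edge if they are
realised at the ends of an $R$-edge in a model of $\cT$.
\end{definition}

The set $\cl(\cT)$ has polynomial size, and $H$ can be computed by
satisfiability tests. As in Lemma~\ref{lem:label}, $H$ is saturated for
$\{\top\sub C_\cT\}$, so it is consistent by Lemma~\ref{lem:basic}(2). Hence
an input is consistent iff it maps to $H$. Let $H_\Sigma$ be $H$ with only the
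literals kept in its labels. Then $H_\Sigma$ is \emph{itself a consistent
input}. This is the fact that will fail for functional roles.

For a literal $L$, let $[L]$ be the set of types containing $L$. For a set $S$
of types, let $S\cdot R$ be the set of types that receive an $R$-edge from
$S$. Take a new concept name $X_S$ for each $S\subseteq H$, and let $P^*$
consist of the following rules, for all $S,S'\subseteq H$, all
$\Sigma$-literals $L$, and all role names of $\Sigma$ and their inverses $R$:
\begin{align}
&\top\sub X_H,\qquad X_\emptyset\sub\bot,\qquad L\sub X_{[L]},\tag{R1}\\
&X_S\sqcap X_{S'}\sub X_{S\cap S'},\tag{R2}\\
&X_S\sub\forall R.X_{S\cdot R},\tag{R3}\\
&\top\sub X_S\sqcup X_{H\setminus S}.\tag{R4}
\end{align}
This rule set is computable from $\cT$ and has at most doubly exponential
size.

\begin{theorem}\label{thm:opt}
For every \SHI{} TBox $\cT$, the rule set $P^*$ is an optimal absorption of
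$\cT$, and $\br_{P^*}(\cA)=\spl(\cA,H)$ for every inconsistent input $\cA$.
\end{theorem}

\begin{proof}
A model of $\cT$ becomes a model of $P^*$ when $X_S$ is interpreted as the set
of elements whose type is in $S$. This gives (A1). Let $\cA$ be an
inconsistent input. Since $\cA\not\to H$, the number $\spl(\cA,H)$ is finite.

\medskip\noindent\textsc{Claim 1:} $\br_{P^*}(\cA)\le\spl(\cA,H)$.

Follow a splitting tree. When it splits the list of $a$ into $S$ and the rest,
branch on $X_S\sqcup X_{H\setminus S}$ at $a$. At a leaf $\Lambda$, apply
(R1)--(R3) and ($\forall$) exhaustively. This terminates, as no nodes are
generated. By (R2), each node $a$ then has a least set $S_a$ with
$X_{S_a}\in\Lab(a)$, and $S_a\subseteq\Lambda(a)$. Moreover
\begin{equation}\label{eq:ac}
S_a\subseteq[L]\ \text{ for each input literal $L$ at $a$},\qquad
S_b\subseteq S_a\cdot R\ \text{ for each $R$-edge from $a$ to $b$}.
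\end{equation}
If no $S_a$ were empty, these sets would form a stable assignment. Since
$\Lambda$ is dead, some $S_a$ is empty, and (R1) has produced a clash.

\medskip\noindent\textsc{Claim 2:} $\spl(\cA,H)\le\spl(\cA,M_P)$ for every
absorption $P$.

As $H_\Sigma$ is a consistent input, Lemma~\ref{lem:label} gives a
homomorphism $g:H_\Sigma\to M_P$. In a splitting tree over $M_P$, replace each
list by its preimage under $g$. Full lists remain full, and partitions remain
partitions. The image under $g$ of a stable assignment is stable, so the
leaves remain dead.

\medskip
Claim 1 gives (A2). Together with Claim 2 and Lemma~\ref{lem:sim}, it gives
\[
\br_{P^*}(\cA)\le\spl(\cA,H)\le\spl(\cA,M_P)\le\br_P(\cA)
\]
for every absorption $P$. Taking $P=P^*$ yields the stated equality.
\end{proof}

\begin{corollary}\label{cor:tree}
If an inconsistent input is acyclic as an undirected multigraph, then an
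optimal absorption refutes it without branching.
\end{corollary}

\begin{proof}
On an acyclic input, a stable assignment yields a homomorphism by choosing
values outwards from a root of each component. So the full assignment over $H$
is dead.
\end{proof}

This covers all subsumptions between concept names, and all unsatisfiable
concepts built from $\Sigma$-literals with $\sqcap$ and $\exists$. The search
has, of course, been moved into the computation of $H$. If a linear factor is
tolerated, we can avoid either the auxiliary names or this computation.

\begin{theorem}\label{thm:near}
For every \SHI{} TBox $\cT$ there are absorptions $Q_1,Q_2$ and a constant
$\gamma$, depending on $\cT$, such that
\[
\br_{Q_i}(\cA)\le\gamma\cdot|\cA|\cdot\br_P(\cA)\qquad(i=1,2)
\]
for every absorption $P$ and every inconsistent input $\cA$. Here $Q_1$ is
strict and computable, and $Q_2$ is computable from $\cT$ in polynomial time.
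\end{theorem}

\begin{proof}
Both rule sets contain $\top\sub C_\cT$, and all their rules have left-hand
side $\top$. By Parts 2 and 3 of Lemma~\ref{lem:basic}, such a set $Q$ refutes
every finite graph that is inconsistent with $Q$. In particular (A2) holds.

Both will provide a \emph{test} for each $S\subseteq H$. By this we mean a
tableau with two branches that can be started at any node $a$. Each outcome
attaches a fixed finite labelled graph at $a$. In every model of $Q$, the
positive outcome forces the type of $a$ into $S$, and the negative outcome
forces it into $H\setminus S$.

For $Q_1$, let $C_S$ be the disjunction, over $t\in S$, of the conjunction of
the concepts in $t$, and add the tautologies $\top\sub C_S\sqcup\nn C_S$.
These are the tests. The absorption is strict by~\cite[Lemma~2.7]{HT00}.

For $Q_2$, we let a generated path evaluate $C_S$. Take new concept names
$Y,Z$ and new roles $u_0$, $u_\vee$ and $u_C$ for $C\in\cl(\cT)$. Add
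$\top\sub Y\sqcup\neg Y$. For each new role $u$ and each $C\in\cl(\cT)$, add
$\top\sub\exists u.\top$ and $\top\sub\nn C\sqcup\forall u.C$. Thus types are
constant along new edges. Finally, add rules saying that the values of $(Y,Z)$
after an edge are those of the following concepts before it:
\[
u_0:\ (\bot,\top),\qquad u_C:\ (Y,\,Z\sqcap C),\qquad
u_\vee:\ (Y\sqcup Z,\,\top).
\]
For example, $Y$ receives the value of $E$ along $u$ by the rules
$\top\sub\nn E\sqcup\forall u.Y$ and $\top\sub E\sqcup\forall u.\neg Y$. All
this takes polynomial time.

To verify (A1), take one copy of a model of $\cT$ for each word $w$ over the
new roles. Join each element of copy $w$ by $u$ to the same element of copy
$wu$, and define $Y,Z$ by induction on $w$. To test $S$, generate a path that
begins with $u_0$ and then, for each $t\in S$, runs through the $u_C$ with
$C\in t$ followed by $u_\vee$. At its end $Y$ holds iff the type of its first
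node is in $S$. Branch there on $Y\sqcup\neg Y$.

Now let $Q$ be either rule set. We follow a smallest splitting tree over $H$,
using one test for each split. Consider a leaf. Start with $S_a=H$ for all
$a$, and repeatedly intersect some $S_a$ with one of the following: a set
established for $a$ by a split, a set $[L]$ for an input literal at $a$, or
$S_b\cdot R$ for an $R$-edge from $b$ to $a$. Since the leaf is dead, at most
$|H|\,|\cA|$ such steps produce an empty set.

For each step, test the new set at $a$ and continue in the positive branch.
The negative branch contains a homomorphic image of a graph that is
inconsistent with $Q$ and consists of at most two input nodes, one edge, one
literal and three test outcomes. So does the last positive branch, which has
established the empty set. There are only finitely many such graphs. By
Lemma~\ref{lem:basic}(4), each of these branches can be closed with at most
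$\gamma'$ branches, for a constant $\gamma'$. Hence
$\br_Q(\cA)\le\gamma'(|H|\,|\cA|+1)\,\spl(\cA,H)$, and
Theorem~\ref{thm:opt} completes the proof.
\end{proof}

Exact optimality, on the other hand, cannot be had in polynomial size.

\begin{proposition}\label{prop:size}
There are \ALC{} TBoxes $\cT_k$ with $O(k)$ symbols all of whose optimal
absorptions have $\Omega(2^k/k)$ symbols.
\end{proposition}

\begin{proof}
Let $\cT_k$ contain $B_j\sub\forall r.B_j$ and
$\neg B_j\sub\forall r.\neg B_j$ for $j\le k$, and an axiom saying that the
vectors $(A_1,\dots,A_k)$ and $(B_1,\dots,B_k)$ differ at every element. For
$U,V\subseteq\{0,1\}^k$, let $\cA(U,V)$ be a star with $r$-edges leaving its
centre $a$. It has a left leaf for each vector in $U$ and a right leaf for
each vector in $V$, labelled with that vector in the names $A_j$. This input
is inconsistent iff $U\cup V=\{0,1\}^k$.

Let $P$ be optimal and $m=|\cl(P)|$. We use a fooling set argument. By
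Corollary~\ref{cor:tree}, each $\cA(U,\overline U)$ has a refutation with one
branch. Call a step \emph{right} if it involves a right leaf or a node
generated below one, and \emph{left} otherwise. Record the concepts in the
order in which they enter $\Lab(a)$, the side that added each, and the side of
the clash. There are at most $2(2m+1)^m$ records.

The two sides interact only through $\Lab(a)$. So if $U$ and $V$ have the same
record, the left steps of either refutation can be interleaved with the right
steps of the other. This refutes both $\cA(U,\overline V)$ and
$\cA(V,\overline U)$, whence $U=V$. Therefore $2^{2^k}\le2(2m+1)^m$, and $m$
exceeds the size of $P$ by at most $O(k)$.
\end{proof}

\section{LIMITS OF PERFORMANCE}

We now ask how well the best absorption of a \SHI{} TBox performs. We begin
with consistent inputs, on which the purpose of absorption is to keep the
search space small. Call a possibly infinite tableau \emph{exhaustive} if each
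of its branches either contains a clash or has a saturated union.

Let $\Pow(H)$ be the input whose nodes are the non-empty sets of types, each
labelled with the literals common to its members. It has an $R$-edge from $S$
to $S'$ if $S'\subseteq S\cdot R$ and $S\subseteq S'\cdot R^-$. The condition
$\Pow(H)\to H$ is the known criterion for arc consistency to solve a
CSP~\cite{FV98,DP99}, and is closely related to unravelling
tolerance~\cite{LW17}. The next lemma shows that, when it fails, every
absorption leaves an exponential search space.

\begin{lemma}\label{lem:space}
If $\Pow(H)\to H$, then the disjunction-free rules \textup{(R1)--(R3)} form an
absorption of $\cT$. Otherwise, for every absorption $P$ there is a consistent
input $\cA_0$ such that, for all $m$, every exhaustive $P$-tableau for $m$
disjoint copies of $\cA_0$ has at least $2^m$ clash-free branches.
\end{lemma}

\begin{proof}
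If (R1)--(R3) produce no clash on $\cA$, then by~\eqref{eq:ac} the map
$a\mapsto S_a$ is a homomorphism to $\Pow(H)$. This proves the first
statement.

For the second, order the homomorphisms from an input to $M_P$ by pointwise
inclusion. Suppose that every consistent input has a least one. Let $N=2|H|$,
and let $\lambda$ be the least homomorphism from the direct power
$H_\Sigma^N$, which is consistent because it projects to $H$. For each map
$\tau$ from $\{1,\dots,N\}$ to itself, $x\mapsto x\circ\tau$ is an
endomorphism of this power, so $\lambda(x)\subseteq\lambda(x\circ\tau)$. It
follows that $\lambda(x)$ depends only on the set of entries of $x$.

An edge of $\Pow(H)$ from $S$ to $S'$ is witnessed by at most $N$ edges of $H$
whose sources are exactly $S$ and whose targets are exactly $S'$. Listing
them, with repetitions, gives an edge of $H_\Sigma^N$. Thus $\lambda$ induces
a homomorphism $\Pow(H)\to M_P$. By Lemma~\ref{lem:label}, $\Pow(H)$ is
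consistent and so maps to $H$, a contradiction.

Hence some $\cA_0$ has two distinct minimal homomorphisms to $M_P$, and $m$
copies of it have at least $2^m$. For each such $h$,
Lemma~\ref{lem:basic}(3) gives a clash-free branch of the tableau. Its union
is saturated, so its labels on the input nodes form a homomorphism to $M_P$
contained in $h$. By minimality they equal $h$. Different $h$ therefore give
different branches.
\end{proof}

For comparison, $P^*$ generates no nodes. If it branches only on disjunctions
that are not yet satisfied, its tableaux have $2^{O(|\cA|)}$ branches,
whatever the order of the steps.

For refutations we need some facts about CSPs. A \emph{$k$-strategy} on
$(\cA,H)$ is a non-empty family $\cF$ of homomorphisms from induced subgraphs
of $\cA$ to $H$. It must be closed under restriction, and each member with
fewer than $k$ nodes in its domain must extend within $\cF$ to any further
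node. The graph $H$ has \emph{bounded width} if, for some $k$, every input
with a $k$-strategy maps to $H$. Viewing $H_\Sigma$ as a finite relational
structure, we have the following.
\begin{itemize}
\item[(F1)] Bounded width is decidable~\cite{BK14,KKVW15}.
\item[(F2)] Suppose $H$ has bounded width and $\cA\not\to H$. Start from the
  full lists, and repeatedly delete a value $t$ from a list $\Lambda(a)$ if
  replacing that list by $\{t\}$ gives a dead assignment. Then some list
  becomes empty~\cite[Corollary~3.1]{Koz16}. This procedure is known as
  singleton arc consistency.
\item[(F3)] If $H$ does not have bounded width, then for some $\delta>0$ there
  are arbitrarily large inputs $\cA\not\to H$ with a
  $\lfloor\delta|\cA|\rfloor$-strategy; see~\cite{AO19}
  and~\cite[Section~3.1]{AD22}.
\end{itemize}

\begin{theorem}\label{thm:tri}
For every \SHI{} TBox $\cT$ exactly one of the following holds, and it is
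decidable which.
\begin{enumerate}
\item $\cT$ has an absorption without disjunctions.
\item $\cT$ has no such absorption, but $\br_{P^*}(\cA)\le|H|\,|\cA|+1$ for
  every inconsistent input. In time polynomial in $|\cA|$, one can either find
  such a refutation or establish that $\cA$ is consistent.
\item For some $\varepsilon>0$ there are arbitrarily large inconsistent inputs
  $\cA$ such that $\br_P(\cA)\ge2^{\varepsilon|\cA|}$ for every absorption
  $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cases are mutually exclusive. Without disjunctions every tableau has one
branch, so by Lemma~\ref{lem:space} Case 1 holds iff $\Pow(H)\to H$. This is
decidable. Suppose that it fails, and use (F1) to decide whether $H$ has
bounded width.

If it does, run the procedure of (F2). It never deletes a value used by a
homomorphism, so it decides consistency. Each of its at most $|H|\,|\cA|$
deletions is a split with one dead child. On an inconsistent input it thus
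produces a splitting tree with at most $|H|\,|\cA|+1$ leaves, and the proof of
Theorem~\ref{thm:opt} turns this tree into a refutation. This is Case 2.

Otherwise, by (F3) and Theorem~\ref{thm:opt}, it suffices to show that a
$k$-strategy $\cF$ with $k\ge2$ forces $\spl(\cA,H)\ge2^{k-2}$. We use an
adversary argument in the style of~\cite{PI00}. For $f\in\cF$ with a domain of
size $d\le k-2$, let $\Lambda_f(a)$ be the set of values $f'(a)$, where
$f'\in\cF$ extends $f$ and is defined at $a$. The assignment $\Lambda_f$ is
stable, because $f$ can be extended twice.

We claim that a vertex of a splitting tree whose assignment contains
$\Lambda_f$ has at least $2^{k-2-d}$ leaves in its subtree. This is trivial
for $d=k-2$. Otherwise we use induction on the subtree. The vertex is not
dead, so it splits the list of some $a$. If $\Lambda_f(a)$ lies within one
part, pass to that child with the same $f$. If it meets both parts, choose a
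value $t_i$ in each and put $f_i=f\cup\{a\mapsto t_i\}$. Then
$\Lambda_{f_i}\subseteq\Lambda_f$ and $\Lambda_{f_i}(a)=\{t_i\}$, so each
child has at least $2^{k-3-d}$ leaves in its subtree. The empty map at the
root gives the required bound.
\end{proof}

The TBoxes expressing that a role is properly coloured with two and with three
colours fall under Cases 2 and 3, respectively.

\section{FUNCTIONAL ROLES}

With functional roles the type graph is usually not legal, so an absorption
need not behave correctly on it. We now show that this destroys optimality.
Let $\cT_F$ be the following \ALCF{} TBox, in which all the roles
$f_1,\dots,f_9,r,g_0,g_1$ are functional:
\begin{align*}
\top&\sub\forall f_1.B\sqcup\dots\sqcup\forall f_9.B,\\
B&\sub\forall r.B\sqcap\forall g_0.\neg V\sqcap\forall g_1.V .
\end{align*}

\begin{theorem}\label{thm:speed}
For every absorption $P$ of $\cT_F$ there are a valid \ALC{} concept $C$ and a
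family of inconsistent inputs $\cA$, of unbounded size $n=|\cA|$, such that
the absorption $P'=P\cup\{\top\sub C\}$ satisfies
\[
\br_P(\cA)\ge2^{\Omega(n/\log n)}\qquad\text{and}\qquad\br_{P'}(\cA)=O(n).
\]
The constants depend on $P$. If $P$ is strict, then so is $P'$.
\end{theorem}

Every $P$-refutation is a $P'$-refutation, so $P'$ is nowhere worse than $P$,
and the theorem applies again to $P'$. Consequently $\cT_F$ has no absorption
that is optimal even up to a polynomial in the input size and the competitor's
cost. The same holds if only strict absorptions are compared.

The TBox encodes propositional satisfiability. We write propositional literals
as $x=e$ with $e\in\{0,1\}$. Let $\Phi$ be a set of clauses, each a sequence
of nine such literals, and let $\ell\ge1$. The input $\cA(\Phi,\ell)$ has a
node for each clause and each variable, and all its labels are empty. If the
$j$-th literal of a clause $c$ is $x=e$, then it has a path from $c$ to $x$,
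with new inner nodes, whose edges spell $f_j\,r^\ell\,g_e$. We call this path
a \emph{wire}. In a model of $\cT_F$, each clause sends $B$ along one of its
wires, so $V$ describes a satisfying assignment. Thus $\cA(\Phi,\ell)$ is
inconsistent if $\Phi$ is unsatisfiable.

The idea is that an absorption which knows $\ell$ can branch at a clause node
on a joint property of several variables. If $\ell$ is large compared with
$P$, however, then $P$ admits labels for a clause node that depend only on the
index of one true literal. The next lemma makes this precise.

\begin{lemma}\label{lem:wire}
For every absorption $P$ of $\cT_F$ there are $\ell\ge1$ and nodes
$p_1,\dots,p_9,q_0,q_1$ of $M_P$ with the following property. For all
$j,k\in\{1,\dots,9\}$ and $e,d\in\{0,1\}$ such that $k\ne j$ or $d=e$, there
is a walk $\omega(j,e,k,d)$ in $M_P$ from $p_k$ to $q_d$ that spells
$f_j\,r^\ell\,g_e$.
\end{lemma}

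\begin{proof}
Choose a prime $m>|M_P|$. We build an input from nodes
$c_1,\dots,c_9,v_0,v_1$ and two directed $r$-cycles $Z_0,Z_1$ of length $m$.
Choose distinct nodes $z_{i,0},z_{i,1}$ on $Z_i$, and add the following edges:
\begin{itemize}
\item an $f_k$-edge from $c_k$ to $z_{1,0}$, and an $f_j$-edge from $c_k$ to
  $z_{0,0}$ for each $j\neq k$;
\item a $g_0$-edge and a $g_1$-edge from $z_{0,d}$ to $v_d$, for $d=0,1$;
\item a $g_d$-edge from $z_{1,d}$ to $v_d$, for $d=0,1$.
\end{itemize}
This graph is legal. It becomes a model of $\cT_F$ when $B$ holds exactly on
$Z_1$ and $V$ exactly at $v_1$. By Lemma~\ref{lem:label} it has a homomorphism
$h$ to $M_P$. Put $p_k=h(c_k)$ and $q_d=h(v_d)$.

The image of $Z_i$ is a strongly connected digraph of $r$-edges. It has a
closed walk of length $m$ and a cycle of length at most $|M_P|<m$. These
lengths are coprime, so the digraph is aperiodic. Hence, for all sufficiently
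large $\ell$, it has a walk of length exactly $\ell$ between any two of its
nodes. Fix an $\ell$ that works for both cycles.

Let $i=1$ if $k=j$, and $i=0$ otherwise. The required walk takes the
$f_j$-edge from $p_k$ to $h(z_{i,0})$, then $\ell$ $r$-edges to $h(z_{i,d})$,
and then the $g_e$-edge to $q_d$. The last edge exists because $i=0$ or $d=e$.
\end{proof}

Next we recall the pebble game on a directed acyclic graph. A pebble may be
placed on a vertex all of whose predecessors carry pebbles, and may be removed
at any time. Paul, Tarjan and Celoni~\cite{PTC77} constructed, for arbitrarily
large $N$, such a graph with $N$ vertices and in-degree at most two, in which
some vertex $z$ can be reached only by using $\Omega(N/\log N)$ pebbles
simultaneously. Fix one of these graphs. Its \emph{pebbling formula} $\Psi$
has a variable $y_v$ for each vertex $v$. It consists of the clause $\neg y_z$
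and, for each $v$, the clause
\[
\Psi_v:\quad\Bigl(\bigwedge_{u\text{ a predecessor of }v}y_u\Bigr)\to y_v .
\]
It is unsatisfiable, and its clauses have at most three variables.

For a partial assignment $\sigma$ to the $y_v$, let $\pi(\sigma)$ be the least
number of pebbles needed to reach $z$ or a vertex that $\sigma$ makes false,
when the vertices that $\sigma$ makes true carry permanent pebbles free of
charge. Thus $\pi(\emptyset)=\Omega(N/\log N)$. The following observation is
from~\cite{BIW04}; we include its short proof.

\begin{lemma}\label{lem:peb}
If $\sigma$ falsifies a clause of $\Psi$, then $\pi(\sigma)\le1$. Moreover,
$\sigma$ can be extended to any further variable in such a way that $\pi$
decreases by at most one.
\end{lemma}

\begin{proof}
If a clause is falsified, then either $z$ has a free pebble, or all
predecessors of some false vertex do. For the second statement, play the best
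strategy for $\sigma[y_v\mapsto0]$. If the vertex it reaches is $v$, keep only
that pebble and play the best strategy for $\sigma[y_v\mapsto1]$. Hence
$\pi(\sigma)\le\max\{\pi(\sigma[y_v\mapsto0]),\,
\pi(\sigma[y_v\mapsto1])+1\}$.
\end{proof}

We now replace $y_v$ by the parity of three new variables
$x_{v,1},x_{v,2},x_{v,3}$, the \emph{shares} of $v$. For each clause of
$\Psi$, and each assignment to the shares of its vertices that falsifies it,
form the clause that forbids exactly this assignment. Pad it to nine literals
by repetition. The resulting formula $\Phi$ is unsatisfiable and has at most
$64(N+1)$ clauses.

Among the clauses obtained from $\Psi_v$, choose one that forbids an
assignment in which all shares of $v$ are $0$, and call it $c_v$. Order its
literals so that the first three are $x_{v,1}=1$, $x_{v,2}=1$ and $x_{v,3}=1$.

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Fix $\ell$ and the walks given by Lemma~\ref{lem:wire}, and let
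$\cA=\cA(\Phi,\ell)$. Since $\ell$ depends only on $P$, we have $n=\Theta(N)$.

A \emph{position} is a pair $(\rho,\kappa)$. Here $\rho$ assigns values to all
three shares of some vertices, and thereby induces a partial assignment
$\sigma_\rho$ to the $y_v$. The partial function $\kappa$ is defined on some
clauses whose variables are all assigned, and gives the index of a literal
that is true under $\rho$. In a position:
\begin{itemize}
\item a value $d$ is \emph{allowed} for a variable $x$ if $x$ is unassigned or
  $\rho(x)=d$;
\item an index $k$ is \emph{allowed} for a clause $c$ if $\kappa(c)=k$, or if
  $\kappa(c)$ is undefined and the $k$-th literal of $c$ is not false under
  $\rho$;
\item a pair $(k,d)$ is \emph{allowed} for a wire from $c$ to $x$ if $k$ is
  allowed for $c$, $d$ is allowed for $x$, and the $k$-th literal of $c$ is
  not false under $\rho\cup\{x\mapsto d\}$.
\end{itemize}
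If the wire spells $f_j\,r^\ell\,g_e$, then every allowed pair has $k\ne j$ or
$d=e$. So $\omega(j,e,k,d)$ is defined, and we call it an allowed walk for the
wire.

A position determines a list assignment $\Lambda_{\rho,\kappa}$ over $M_P$. A
clause receives the $p_k$ with $k$ allowed, and a variable receives the $q_d$
with $d$ allowed. An inner node of a wire receives the nodes that occur at its
place on the allowed walks for that wire.

\medskip\noindent\textsc{Claim 1:} Suppose that $\sigma_\rho$ falsifies no
clause of $\Psi$. Then, for each wire and each node $a$ on it, including its
ends, every member of $\Lambda_{\rho,\kappa}(a)$ occurs at the place of $a$ on
an allowed walk. Moreover, $\Lambda_{\rho,\kappa}$ is stable.

Consider a wire from $c$ to $x$. The clause $c$ has an allowed index, since
otherwise $\rho$ would contain the assignment that $c$ forbids. Every allowed
$k$ occurs in an allowed pair: take $d=\rho(x)$ if this is defined, and
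otherwise a value that does not falsify the $k$-th literal.

Every allowed $d$ also occurs in an allowed pair. If $x$ is assigned, any
allowed $k$ will do. If not, then $\kappa(c)$ is undefined, and we take the
index of a literal on another share of the same vertex. This proves the first
statement and shows that no list is empty. Stability follows, because every
edge of $\cA$ lies on a wire and the labels of $\cA$ are empty.

\medskip\noindent\textsc{Claim 2:} If a vertex of a splitting tree for
$(\cA,M_P)$ has an assignment containing $\Lambda_{\rho,\kappa}$, and
$\pi(\sigma_\rho)\ge3m$, then its subtree has at least $2^m$ leaves.

This is trivial for $m=0$. For $m\ge1$ we use induction on the subtree. By
Lemma~\ref{lem:peb} and Claim 1, the vertex is not dead, so it splits the list
of some node $a$. If $\Lambda_{\rho,\kappa}(a)$ lies within one part, we pass
to that child with the same position.

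Otherwise choose $t_1,t_2\in\Lambda_{\rho,\kappa}(a)$, one in each part, and a
wire through $a$, say from $c$ to $x$. By Claim 1, $t_i$ comes from an allowed
pair $(k_i,d_i)$ for this wire. The clause $c$ involves at most three
vertices. By Lemma~\ref{lem:peb}, we can extend $\sigma_\rho$ to them,
obtaining $\sigma'$ with $\pi(\sigma')\ge3(m-1)$.

For $i=1,2$, extend $\rho$ to an assignment $\rho_i$ of the shares of these
vertices such that
\[
\rho_i(x)=d_i,\qquad\text{the $k_i$-th literal of $c$ is true},\qquad
\sigma_{\rho_i}=\sigma'.
\]
The first two requirements are compatible with each other and with $\rho$,
because the pair is allowed. They fix at most two shares. Each newly assigned
vertex therefore has a free share with which to meet the third requirement.

Let $\kappa_i=\kappa\cup\{c\mapsto k_i\}$. Whatever is allowed in
$(\rho_i,\kappa_i)$ was allowed in $(\rho,\kappa)$, so all lists can only
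shrink. The only allowed pair for our wire is now $(k_i,d_i)$, so the list of
$a$ is $\{t_i\}$. Hence the assignment of the $i$-th child contains
$\Lambda_{\rho_i,\kappa_i}$, and its subtree has at least $2^{m-1}$ leaves.
This proves the claim.

\medskip
Apply Claim 2 to the root and the empty position. With Lemma~\ref{lem:sim} we
obtain
\[
\br_P(\cA)\ge\spl(\cA,M_P)\ge2^{\lfloor\pi(\emptyset)/3\rfloor}
=2^{\Omega(n/\log n)} .
\]

It remains to find the tautology. For $j=1,2,3$, let $w_j=f_j\,r^\ell\,g_1$,
and put $D_{j,1}=\exists w_j.V$ and $D_{j,0}=\forall w_j.\neg V$, where a
quantifier over a word abbreviates nested quantifiers. For $e\in\{0,1\}$ let
\[
C_e=\bigsqcup_{d_1\oplus d_2\oplus d_3=e}
\bigl(D_{1,d_1}\sqcap D_{2,d_2}\sqcap D_{3,d_3}\bigr).
\]
Since $D_{j,0}=\nn D_{j,1}$, the concept $C=C_0\sqcup C_1$ is valid. So $P'$
is an absorption, and it is strict if $P$ is.

\medskip\noindent\textsc{Claim 3:} $\br_{P'}(\cA)=O(N)$.

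The roles are functional, so if $D_{j,d}$ is in the label of $c_v$, then
($\forall$)-steps along the $j$-th wire put $V$ (for $d=1$) or $\neg V$ (for
$d=0$) into the label of $x_{v,j}$. Expanding $C_e$ at $c_v$ thus gives four
branches, each of which assigns the shares of $v$ values of parity $e$.

Process the vertices in topological order. When we reach $v$, the current
branch has $C_1$ at $c_u$ for all earlier $u$. Branch on $C_0\sqcup C_1$ at
$c_v$. In the branch with $C_0$, expand this concept, and expand $C_1$ at
$c_u$ for each predecessor $u$. This gives at most $64$ branches, and in each
of them the values of the shares falsify a clause of $\Phi$.

This clause, with its wires and the literals at their ends, is an inconsistent
input with at most $9(\ell+2)+1$ nodes. There are only finitely many such
inputs up to isomorphism. By (A2) and Lemma~\ref{lem:basic}(4), each of the
branches can be closed with at most $\gamma$ branches, where $\gamma$ depends
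only on $P$.

We continue in the branch with $C_1$ at $c_v$. At the end, $C_1$ at $c_z$
contradicts the clauses obtained from $\neg y_z$ in the same way. Altogether
there are at most $64\gamma(N+1)$ branches.
\end{proof}

Without the functionality declarations, the same two axioms have an optimal
absorption by Theorem~\ref{thm:opt}. Claim 3 then breaks down, because
$\exists w_j.V$ generates a new path and says nothing about the existing wire.

\section{FINDING SMALL REFUTATIONS}

For the criterion of Definition~\ref{def:abs}, the question of Horrocks and
Tobies has a positive answer in \SHI{} and a negative answer in \ALCF. The
lower bounds on refutations hold whatever heuristic selects the next tableau
step. The optimality theorems, in contrast, compare smallest refutations, and
a reasoner still has to find one. In particular, the absorptions of
Theorem~\ref{thm:near} give it no guidance, and their constant $\gamma$ may be
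very large.

In Cases 1 and 2 of Theorem~\ref{thm:tri}, refutations within the stated
bounds can be found in polynomial time. For an arbitrary fixed \SHI{} TBox,
the recursion of Beame and Pitassi~\cite{BP96} shows that finding a refutation
costs at most a quasi-polynomial overhead. At level $0$, test whether the
assignment over $H$ is dead. At level $d$, repeatedly pass to $\Lambda^*$ and
remove from a list any non-empty proper subset whose selection is refuted at
level $d-1$. By induction, level $d$ succeeds whenever there is a splitting
tree with fewer than $2^{d+1}$ leaves, since one side of its first non-trivial
split has fewer than $2^d$. Each level multiplies the time by $O(n^2)$, where
$n$ is the number of input nodes. So if \emph{some} absorption refutes the
input with $s$ branches, a $P^*$-refutation can be found in time
$n^{O(1+\log s)}$.

Several questions remain open. There is an exponential gap between the size of
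$P^*$ and the lower bound of Proposition~\ref{prop:size}. We have not treated
calculi that share work between branches by caching or learning, and the
inputs used in Theorem~\ref{thm:speed} are not designed to be hard for them.
Finally, we do not know whether the \ALCF{} TBoxes that have an optimal
absorption can be recognised effectively.

\end{document}
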